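\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Equilibrium in Queues with Advance Reservations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a preemptive-resume $M/D/1$ queue in steady state, with utilization $\rho<1$, in which each customer may pay a fixed cost for an advance reservation (AR) and earlier reservations take precedence. Simhon and Starobinski classified the symmetric equilibria of this game. There is exactly one if $\rho\le 1/2$, while for $\rho>1/2$ there is an interval of costs that give three. In this paper, we give a shorter proof, which uses neither quoted formulas for priority queues nor differentiation. We show that the time saved by the last reservation is proportional to $x(L-x)$, where $1/x$ is the fraction of the server's time left unreserved and $L=1/(1-\rho)$. The classification then amounts to comparing the two roots of a quadratic with the number $1$. The same identity yields, in a few lines, their results on the revenue maximizing fee and the price of conservatism.
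\end{abstract}

\section{Introduction}\label{sec:intro}
When a queue accepts advance reservations (AR), the worth of a reservation depends on how many other customers hold one. \citet{SS18} studied the resulting game in a stationary preemptive-resume $M/D/1$ queue. Their main result (Theorem~1 of their paper) describes its symmetric equilibria. In every equilibrium, either nobody reserves, or exactly those customers reserve who learn of their need before some cutoff time. The equilibrium is unique when the utilization $\rho$ is at most $1/2$. At higher utilization, intermediate reservation costs give three equilibria.

The original proof first establishes the cutoff structure through a case analysis of the set of indifferent customers. It then applies a quoted waiting time formula for multi-class preemptive queues, once to a system with three classes and once to a system with two. The difference of the results is a rational function of the cutoff. This function is differentiated, shown to be monotone or unimodal according to the value of $\rho$, and its level sets are counted in each regime.

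The proof given here rests on one observation. The last customer to reserve passes the non-reserving customers who are already in the queue, and gains nothing else: the same later arrivals overtake this customer with or without a reservation. Let $1/x$ be the fraction of the server's time that is not reserved, let $L=1/(1-\rho)$, and let $1/\mu$ be the service time. The work that is passed has mean $(L-x)/(2\mu)$, and each unit of it would have caused a mean delay of $x$. The last reservation is therefore worth
\[
\frac{x(L-x)}{2\mu},\qquad 1\le x\le L.
\]
This is a parabola. Its vertex $L/2$ is interior to the range of $x$ precisely when $\rho>1/2$, which explains the critical utilization.

This approach removes the multi-class formula, the derivative and the unimodality lemma. The only queueing result that we quote is the mean work found by an arrival in an ordinary $M/D/1$ queue. The argument also covers the boundary costs that the original statement omits, and gives the equilibria in closed form. We do not revisit the learning dynamics in the second part of \citet{SS18}.

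Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:game} sets up the game. Section~\ref{sec:eq} contains the whole proof of the main theorem. Section~\ref{sec:rev} applies it to the provider's revenue, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
The study of strategic customers in queues goes back to \citet{N69} and is surveyed by \citet{HH03}. Queues with a continuum of purchased priorities appear in \citet{K67}. Games in which customers buy admission to a single premium class are treated by \citet[pp.~83--85]{HH03}, \citet{HW20} and \citet{CS20}. In those games the value of priority is monotone in the fraction of buyers. In the AR game it need not be, because the marginal buyer ranks below all the other buyers.

The model and the results proved below are due to \citet{SS18}; see \citet{S16} for background on AR games. \citet{CSS21} extend the model to general service times and to other preemption rules. We have not been able to consult the full text of the latter two works, so our comparison of proofs is with \citet{SS18}.

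Two ingredients of our proof are borrowed. Splitting a busy period into generations is classical \citep{K51}, and viewing a customer's stay as a busy period is a textbook approach to priority queues \citep{CMM67,HB13}. The idea that thresholds follow from the monotonicity of waiting time in priority is that of \citet[Lemma~1]{SS18}. Both arguments are given in full below. What we add is to compare the two actions at the level of unfinished work, and to take the factor $x$, rather than the threshold, as the unknown.

\section{Game Description}\label{sec:game}
Customers arrive at a single server according to a Poisson process of rate $\lambda$. Each needs $1/\mu$ units of service, and $\rho=\lambda/\mu\in(0,1)$. Before service begins, each customer has one opportunity to reserve, at his/her \emph{request time}. Request times are independent of one another and of the arrival times, and have a common continuous distribution function $F$. A customer with request time $t$ has \emph{potential priority} $p=1-F(t)$, which is uniform on $[0,1]$.

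Customers who reserve take precedence over those who do not. Among the former, a larger $p$ takes precedence. The latter are served in order of arrival. The server always works on the highest ranked customer present, and interrupted service resumes without loss.

The queue is in steady state, and customers decide without observing it. Each minimizes his/her expected waiting time (time in the system minus $1/\mu$), plus a cost $C\ge0$ in case of a reservation.

\section{Equilibrium Analysis}\label{sec:eq}
A \emph{strategy} is a measurable function $\sigma:[0,1]\to[0,1]$, where $\sigma(p)$ is the probability of reserving at potential priority $p$. Strategies that agree almost everywhere are identified. When all other customers use $\sigma$, let $g(p)$ be the expected time that a tagged customer with potential priority $p$ saves by reserving.

\begin{definition}
A strategy $\sigma$ is a (symmetric) equilibrium if, for almost every $p$, we have $\sigma(p)=1$ when $g(p)>C$ and $\sigma(p)=0$ when $g(p)<C$.
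\end{definition}

\begin{definition}
The threshold strategy $\tau\in[0,1]$ reserves exactly when $p>\tau$. An equilibrium of this form is of type some-make-AR if $\tau<1$, and of type none-make-AR if $\tau=1$.
\end{definition}

We use the Pollaczek--Khinchine mean value formula \citep[Chapter~5]{K75}. It states that in a stationary $M/D/1$ queue with service time $1/\mu$ and load $h<1$, the mean unfinished work found by an arrival is
\begin{equation}\label{eq:PK}
V(h)=\frac{1}{2\mu}\left(\frac{1}{1-h}-1\right).
\end{equation}
The total unfinished work does not depend on the order of service.

For an arbitrary strategy $\sigma$, let $h(p)=\rho\int_p^1\sigma(u)\,du$ be the load of the reserving customers who rank above $p$, and set
\[
x=\frac{1}{1-h(0)},\qquad L=\frac{1}{1-\rho},\qquad G(x)=\frac{x(L-x)}{2\mu}.
\]
Thus $x=1$ when nobody reserves, and $x=L$ when everybody does.

\begin{lemma}\label{lem:gain}
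For each fixed strategy, $g(p)$ is a continuous and strictly decreasing function of $h(p)$, and $g(0)=G(x)$.
\end{lemma}

\begin{proof}
Suppose that the server must clear some initial work, of mean $w$, together with everything brought in the meantime by an independent Poisson stream of load $h<1$. The time this takes does not depend on the order of service, so let the server proceed in rounds. The first round clears the initial work, and each later round clears what arrived during the preceding one. A round of length $s$ brings in new work of conditional mean $hs$. The mean total time is therefore $w+hw+h^2w+\dots=w/(1-h)$.

The tagged customer's time in the system is of this form. Without a reservation, the initial work is his/her own service plus all the work present, and the stream consists of all reserving customers. With a reservation, only the reserving customers above $p$ can delay him/her. By preemption, they form an $M/D/1$ queue of their own, with load $h(p)$. Hence
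\[
g(p)=\frac{V(\rho)+1/\mu}{1-h(0)}-\frac{V(h(p))+1/\mu}{1-h(p)}.
\]
The second fraction is continuous and strictly increasing in $h(p)$. At $p=0$ the denominators agree, so $g(0)=x\,[V(\rho)-V(h(0))]$, which equals $G(x)$ by Eq.~\eqref{eq:PK}.
\end{proof}

\begin{lemma}\label{lem:eq}
The equilibria are exactly the threshold strategies for which either $x>1$ and $G(x)=C$, or $x=1$ and $G(1)\le C$.
\end{lemma}

\begin{proof}
Given any strategy, let $\tau$ be the largest $p$ with $h(p)=h(0)$. That is, $[0,\tau]$ is the longest initial interval on which $\sigma=0$ almost everywhere. By Lemma~\ref{lem:gain}, $g$ is continuous, and
\begin{equation}\label{eq:shape}
g=G(x)\ \text{ on }[0,\tau],\qquad g>G(x)\ \text{ on }(\tau,1].
\end{equation}
For a threshold strategy, $\tau$ is its threshold, so Eq.~\eqref{eq:shape} shows that the listed strategies are equilibria.

Conversely, every equilibrium has $G(x)\le C$, since otherwise everybody would reserve and $G(x)=G(L)=0\le C$. If $G(x)=C$, then everybody above $\tau$ reserves, by Eq.~\eqref{eq:shape}, so $\sigma$ is a listed strategy. If $G(x)<C$, then by continuity nobody reserves near $\tau$. The maximality of $\tau$ forces $\tau=1$, so $x=1$ and $\sigma$ is again listed.
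\end{proof}

The two critical costs are the value of $G$ at $1$ and the maximum of $G$ over the real line:
\[
\underline{C}=G(1)=\frac{\lambda}{2\mu(\mu-\lambda)},\qquad
\overline{C}=G(L/2)=\frac{\mu}{8(\mu-\lambda)^2}.
\]
In particular, $\underline C<\overline C$ unless $\rho=1/2$. The following is Theorem~1 of \citet{SS18}, with the boundary costs included.

\begin{theorem}\label{thm:main}
The equilibria of the game are as follows.\\
For $\rho\le1/2$:
\begin{itemize}
\item If $C<\underline C$, the game has exactly one equilibrium, of type some-make-AR.
\item If $C\ge\underline C$, the game has exactly one equilibrium, of type none-make-AR.
\end{itemize}
For $\rho>1/2$:
\begin{itemize}
\item If $C<\underline C$, the game has exactly one equilibrium, of type some-make-AR.
\item If $\underline C<C<\overline C$, the game has exactly three equilibria, two of type some-make-AR and one of type none-make-AR.
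\item If $C>\overline C$, the game has exactly one equilibrium, of type none-make-AR.
\item If $C\in\{\underline C,\overline C\}$, the game has exactly two equilibria, one of each type.
\end{itemize}
\end{theorem}

\begin{proof}
Thresholds $\tau\in[0,1]$ correspond one-to-one to values $x\in[1,L]$, through $1/x=1-\rho(1-\tau)$. The equation $G(x)=C$ has the roots
\[
x_\pm=\frac L2\pm\sqrt{2\mu(\overline C-C)},
\]
which, when real, are at most $L$ because $C\ge0$. By Lemma~\ref{lem:eq}, the some-make-AR equilibria correspond to the real roots that exceed $1$, and the none-make-AR equilibrium exists exactly when $C\ge\underline C$.

If $C<G(1)$, then $1$ lies strictly between the roots, so exactly one root exceeds $1$. If $C=G(1)$, the roots are $1$ and $L-1$, and the latter exceeds $1$ exactly when $L>2$. If $C>G(1)$, any real roots lie on the same side of $1$ as their midpoint $L/2$, so they exceed $1$ exactly when $L>2$. There are two, one or none of them according as $C<\overline C$, $C=\overline C$ or $C>\overline C$. Since $L>2$ means $\rho>1/2$, the theorem follows.
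\end{proof}

The proof also locates the equilibria: a root $x>1$ has threshold $\tau=(1/x-1/L)/\rho$.

\begin{example}
For $\lambda=45$, $\mu=60$ and $C=0.032$, the equation is $x(4-x)=3.84$. Its roots $2.4$ and $1.6$ both exceed $1$. The equilibrium thresholds are $2/9$, $1/2$ and $1$, in agreement with Example~2 of \citet{SS18}.
\end{example}

\section{Revenue Maximization}\label{sec:rev}
Now let $C$ be a fee paid to the provider. The variable $x$ also gives Theorems~2 and~3 of \citet{SS18} without differentiation.

By Lemma~\ref{lem:eq}, each $x\in(1,L]$ is an equilibrium for exactly one fee, namely $G(x)$. Reserving customers then arrive at rate $\mu h(0)=\mu(1-1/x)$, so the revenue per unit of time is a second parabola,
\[
R(x)=\mu\left(1-\frac1x\right)G(x)=\frac{(x-1)(L-x)}{2}.
\]
It peaks at $x^*=(L+1)/2$. The largest equilibrium revenue, and the fee that attains it, are
\[
R^*=\frac{(L-1)^2}{8},\qquad C^*=G(x^*)=\frac{L^2-1}{8\mu}.
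\]

\begin{theorem}\label{thm:fee}
Let $C=C^*$. If $\rho<2/3$, the some-make-AR equilibrium $x^*$ is the only equilibrium. If $\rho\ge2/3$, the none-make-AR equilibrium exists as well.
\end{theorem}

\begin{proof}
Since $\underline C=(L-1)/(2\mu)$, we have $C^*/\underline C=(L+1)/4$. This is less than $1$ exactly when $L<3$, that is, when $\rho<2/3$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Price of Conservatism}
Every fee $C\ge\underline C$ admits an equilibrium with no revenue. Let $R_g^*$ be the supremum of the equilibrium revenue over the remaining fees, $0\le C<\underline C$. The \emph{price of conservatism} is $PoC=R^*/R_g^*$.

\begin{theorem}
We have $PoC=1$ for $\rho<2/3$, and $PoC=\dfrac{\rho^2}{4(1-\rho)(2\rho-1)}$ for $\rho\ge2/3$.
\end{theorem}

\begin{proof}
For $\rho<2/3$ we saw that $C^*<\underline C$, so $R_g^*=R^*$. For $\rho\ge2/3$, the fees below $\underline C=G(L-1)$ yield exactly the equilibria $x\in(L-1,L]$. The function $R$ decreases on this interval, because $L-1\ge x^*$. Hence $R_g^*=R(L-1)=(L-2)/2$ and $PoC=(L-1)^2/(4(L-2))$, which is the stated expression.
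\end{proof}

\section{Conclusion and future work}\label{sec:conc}
In the preemptive-resume $M/D/1$ queue, the value of the last reservation is the backlog that it passes, multiplied by the delay per unit of backlog. As more customers reserve, the first factor falls like $L-x$ and the second rises like $x$. The symmetric equilibria, and the critical utilizations $1/2$ and $2/3$, can all be read off this product.

Preemption is what allows the reserving customers to be treated as a queue of their own. It would be interesting to know whether the other preemption rules of \citet{CSS21} admit an equally short analysis.

\begin{thebibliography}{99}

\bibitem[Chamberlain et~al.(2021)]{CSS21}
Chamberlain, J., E. Simhon, D. Starobinski. 2021. Preemptible queues with advance reservations: Strategic behavior and revenue management. \emph{European Journal of Operational Research} 293(2) 561--578.

\bibitem[Chamberlain and Starobinski(2020)]{CS20}
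Chamberlain, J., D. Starobinski. 2020. Strategic revenue management of preemptive versus non-preemptive queues. arXiv:2007.06764.

\bibitem[Conway et~al.(1967)]{CMM67}
Conway, R. W., W. L. Maxwell, L. W. Miller. 1967. \emph{Theory of Scheduling}. Addison-Wesley.

\bibitem[Harchol-Balter(2013)]{HB13}
Harchol-Balter, M. 2013. \emph{Performance Modeling and Design of Computer Systems: Queueing Theory in Action}. Cambridge University Press.

\bibitem[Hassin and Haviv(2003)]{HH03}
Hassin, R., M. Haviv. 2003. \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}. Kluwer.

\bibitem[Haviv and Winter(2020)]{HW20}
Haviv, M., E. Winter. 2020. An optimal mechanism charging for priority in a queue. arXiv:2002.06533.

\bibitem[Kendall(1951)]{K51}
Kendall, D. G. 1951. Some problems in the theory of queues. \emph{Journal of the Royal Statistical Society, Series B} 13(2) 151--185.

\bibitem[Kleinrock(1967)]{K67}
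Kleinrock, L. 1967. Optimum bribing for queue position. \emph{Operations Research} 15(2) 304--318.

\bibitem[Kleinrock(1975)]{K75}
Kleinrock, L. 1975. \emph{Queueing Systems, Volume I: Theory}. Wiley.

\bibitem[Naor(1969)]{N69}
Naor, P. 1969. The regulation of queue size by levying tolls. \emph{Econometrica} 37(1) 15--24.

\bibitem[Simhon(2016)]{S16}
Simhon, E. 2016. Advance reservations and information sharing in queues with strategic customers. Ph.D. dissertation, Boston University.

\bibitem[Simhon and Starobinski(2018)]{SS18}
Simhon, E., D. Starobinski. 2018. Equilibrium and learning in queues with advance reservations. arXiv:1806.08016.

\end{thebibliography}

\end{document}
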